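\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ii}[2]{[\![#1:#2]\!]}

\title{Second-order accuracy of discrete-time Bolza problems\\
for nonlinear control systems with convex velocity sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}.\quad
We compare a nonlinear optimal control problem without state constraints with its
discrete-time counterpart on a uniform grid of step $h$. The dynamics and the running
cost are locally $C^{1,1}$ in time and state, uniformly in the control, the dynamics
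have linear growth, and the usual convexity condition of existence theory holds.
We prove that the endpoint produced by any measurable control is reached within
$O(h^2)$, at an extra running cost $O(h^2)$, by a control that is constant on each
cell of the grid. No commutativity of vector fields, strict convexity or regularity of
optimal controls is required. Hence, for a locally Lipschitz terminal cost, the
discrete-time Bolza problem given by the midpoint rule approximates the value function
with order two, and this order is sharp. For fully convex problems, the graphs of the
subdifferentials converge with order one. We also discuss convex state constraints.
Order two persists for strictly feasible Linear-Quadratic problems with a compact
convex control set, but it can drop to one for a nonlinear system.

\medskip
\noindent{\bf Keywords}:\quad Bolza problems, Discrete-time systems, Reachable sets,
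Value function, Error estimates.

\section{Introduction}

Consider a control system $\dot x=f(t,x,u)$ whose controls are measurable and take
values in a set $U$. We study the Bolza problem
\[
\text{Minimize }\int_\tau^T\ell(t,x(t),u(t))\,dt+g(x(T))
\]
over the trajectories with $x(\tau)=\xi$, and we write $V(\tau,\xi)$ for its value.
On a uniform grid of step $h$, the midpoint rule turns it into a discrete-time Bolza
problem,
\[
\text{Minimize }\sum_{k=j+1}^N L_k(x_{k-1},\Delta x_k)+g(x_N).
\]
Our aim is to determine how far apart the two value functions can be when nothing is
known about the optimal controls, which may be bang-bang, singular or chattering.

For fully convex problems, Deride, Hermosilla and Solla \cite{DHS} showed that the
subgradients of the discrete-time value function are carried by a discrete-time
Hamiltonian system; see \cite{ADH} for a stochastic version. Their theorem parallels
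the continuous-time characteristic method of Rockafellar and Wolenski \cite{RW}, which
was extended to state constraints in \cite{HW}. These works do not say how accurately
the discrete theory describes the continuous one. At bottom this is a question about
reachable sets, and it makes sense for nonlinear systems too: how much is lost when
the control is held constant on each cell of the grid?

For Lipschitz systems with convex velocity sets the loss is $O(h)$ \cite{DF}.
First-order estimates are also available under state constraints \cite{BCL,BF,DH}.
Most estimates of higher order assume that the optimal solution is regular, often
together with a coercivity condition; see for instance \cite{DHV,HLMRW,Kang}.
The closest results to ours avoid such assumptions, and are due to Veliov. He obtained
second-order approximations for strongly convex differential inclusions \cite{Vel89}
and for linear ones \cite{Vel92}. For control-affine systems, under a commutativity
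type condition on the controlled vector fields, he proved order two for optimal values
and for convex reachable sets, and order $3/2$ for nonconvex reachable sets
\cite{Vel97}. Further estimates of order higher than one, again under conditions on the
system, are in \cite{Vel10}. Noncommuting vector fields have also been handled by
schemes that carry additional information about the control within each step, such as
its iterated integrals \cite{GK,KV}. Likewise, the high-order estimates for dynamic
programming in \cite{FF} rest on the hypothesis that arbitrary controls can be matched
to high order within each step. To our knowledge, no order higher than one has been
proved for piecewise constant controls and general nonlinear systems, even
control-affine ones.

Our main contribution is to remove these structural conditions. We assume that the data
are locally $C^{1,1}$ in $(t,x)$ uniformly in $u$, that $f$ has linear growth, that the
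extended velocity sets are convex, and that there are no state constraints. We show
that piecewise constant controls on a uniform grid then reproduce every endpoint and
running cost up to $O(h^2)$ (Theorem \ref{thm:main}). The system need not be affine in
the control. For locally Lipschitz terminal costs this gives order two for the value
function (Theorem \ref{thm:value}). In the fully convex case it follows that the
subdifferential described in \cite{DHS} is within $O(h)$ of the continuous-time one, in
the sense of graphs (Proposition \ref{prop:subgrad}). Examples show that the order
cannot be improved, and that the result can fail without convexity, without the bound
on second derivatives, or in the presence of state constraints.

The proof has two steps. Averaging a control over a cell destroys its correlation with
the state. This produces an error $O(h^2)$ per cell, so $O(h)$ in total. We first
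restore the correlation \emph{on average}, with a cloud of finitely many trajectories.
The cloud keeps a diameter $O(h)$ because the increments of its covariance matrix
telescope, by a matrix form of the summation by parts behind weak duality in
\cite{DHS}. We then splice the members of the cloud into a single trajectory, with a
number of cuts that does not depend on $h$.

Some ideas are borrowed. Producing Lie brackets by oscillation is classical \cite{SL},
and matching a trajectory by a finite average of others is in the spirit of cubature
on Wiener space \cite{LV}. The splicing uses the Hobby--Rice theorem \cite{HR} as in
necklace splitting \cite{Alon}, in the role that Lyapunov's convexity theorem usually
plays in control theory.

\subsection{Notation and essentials}

We write $|\cdot|$ for the Euclidean norm and the associated operator norm, $\B$ for
the closed unit ball, and $\ii pq=\{p,\ldots,q\}$. For a sequence $\{a_k\}$ of vectors,
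matrices or functions we set
\[
\Delta a_k:=a_k-a_{k-1},\qquad \bar a_k:=\tfrac12(a_{k-1}+a_k).
\]
The grid points are $t_k=kh$, the cells are $[t_{k-1},t_k)$, and their midpoints are
$s_k=t_k-h/2$. A \emph{control} is a Borel function with values in $U$. A \emph{step
control} is a control that is constant on each cell. A \emph{relaxed step control}
assigns to each cell a probability measure $\nu_k$ on $U$. A function of $u$ is
evaluated at such a measure by integration.

We use the elementary fact that a convex subset of $\R^n$, closed or not, contains the
mean of every bounded random vector with values in it. We also need the following
result.

\medskip
\noindent{\bf Hobby--Rice theorem} \cite{HR}. \emph{If $\phi:[a,b]\to\R^q$ is
integrable, then $[a,b]$ can be cut at no more than $q$ points, and the resulting
intervals divided into two groups, so that $\phi$ has the same integral over both
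groups.}

\section{Nonlinear Bolza problems and step controls}\label{sec:step}

We fix a horizon $T>0$, a nonempty Borel set $U\subset\R^m$, and a map
$(f,\ell):\R\times\R^n\times U\to\R^n\times\R$. Our regularity assumption is
\begin{equation}\tag{A}\label{A}
\begin{cases}
(f,\ell)\text{ is differentiable in }(t,x)\text{ and Borel in }u;\\
\text{on each bounded set of }(t,x)\text{, uniformly in }u\in U\text{, the map }(f,\ell)\\
\quad\text{is bounded and its derivative in }(t,x)\text{ is bounded and Lipschitz};\\
|f(t,x,u)|\le c_0(1+|x|)\text{ for some constant }c_0>0.
\end{cases}
\end{equation}
Our structural assumption is the convexity condition of the Filippov--Cesari
existence theory:
\begin{equation}\tag{H}\label{H}
\{(f(t,x,u),\,\ell(t,x,u)+r)\mid u\in U,\ r\ge0\}\quad\text{is convex for every }(t,x).
\end{equation}

Hypothesis \eqref{H} is not used until Section \ref{sec:main}. In this section we work
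with an autonomous system $\dot x=F(x,u)$ in $\R^n$, on an interval $[0,t_N]$ with
$t_N=Nh\le T$. We suppose that $F$ is Borel in $u$ and that
\begin{equation}\tag{B}\label{B}
|F|\le M,\qquad |D_xF|\le M,\qquad D_xF(\cdot,u)\text{ is $M$-Lipschitz for every }u\in U.
\end{equation}
The general case will be reduced to this one. \emph{Throughout this section, the
constants $C$ and $O(\cdot)$ depend only on $n$, $M$ and $T$.}

The bounds \eqref{B} also hold for $F(\cdot,\nu)$ when $\nu$ is a probability measure.
We record two standard consequences. Given a trajectory $x$ of an ordinary or relaxed
control, its \emph{fundamental matrix} $\Phi$ solves $\dot\Phi=D_xF\,\Phi$ along $x$,
with $\Phi(0)=I$. Both $\Phi$ and $\Phi^{-1}$ are bounded and Lipschitz in time. By
Gronwall's lemma, the flow from time $a$ to time $b\ge a$ is $e^{M(b-a)}$-Lipschitz,
and any other trajectory $x'$ of the same control satisfies
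\begin{equation}\label{eq:flow}
x'(b)-x(b)=\Phi(b)\Phi(a)^{-1}(x'(a)-x(a))+O\big((b-a)|x'(a)-x(a)|^2\big).
\end{equation}
Next, let $S_\nu$ be the time-$h$ flow of $F(\cdot,\nu)$. Then
\begin{equation}\label{eq:mid}
r=hF\big(\tfrac12(X+X'),\nu\big)-(X'-X)
\quad\Longrightarrow\quad
S_\nu(X)=X'+r+O(h^3+h|r|).
\end{equation}
Indeed, $\frac12(X+X')=X+\frac h2F(X,\nu)+O(h^2+|r|)$. So both $S_\nu(X)$ and $X'+r$
equal $X+hF+\frac{h^2}2D_xF\,F$, evaluated at $(X,\nu)$, up to the stated error.

\subsection{Averaging a Lipschitz arc}

Let $z:[-h/2,t_N+h/2]\to\R^d$ be Lipschitz with constant $\Lambda>0$. For
$k\in\ii0N$ let $I_k:=[t_k-h/2,t_k+h/2]$ and define
\[
\chi_k(s):=\frac6{h^3}\Big(\frac{h^2}4-(s-t_k)^2\Big)_+,\qquad
W_k:=\frac1h\int_{I_k}z,\qquad
\mu_k:=\int\chi_k\dot z.
\]
Each $\chi_k$ is a probability density on $I_k$. Integration by parts gives
$\mu_k=\frac{12}{h^3}\int_{I_k}(s-t_k)z(s)\,ds$. For $k\in\ii1N$ let
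\[
\theta_k(s):=\big(1-|s-s_k|/h\big)_+ .
\]
This hat function has integral $h$. It equals $\frac12+(s-t_{k-1})/h$ on $I_{k-1}$ and
$\frac12-(s-t_k)/h$ on $I_k$, and it vanishes elsewhere. Therefore
\begin{equation}\label{eq:hat}
\int\theta_k\dot z=\Delta W_k,\qquad
\int\theta_k\,(z-\bar W_k)=-\frac{h^2}{12}\Delta\mu_k .
\end{equation}

The next lemma is the core of the paper. We set $c_k(s):=\frac{h^2}{12}\chi_k(s)\mu_k$,
and we write $\E$ for the arithmetic mean over an index $i\in\ii1{2d}$.

\begin{lem}\label{lem:cloud}
For each $i\in\ii1{2d}$ there are points $Z^i_0,\ldots,Z^i_N\in\R^d$ and nonnegative
continuous functions $\pi^i_1,\ldots,\pi^i_N$, with $\pi_k^i$ supported in
$I_{k-1}\cup I_k$ and $\int\pi^i_k=h$, such that
\begin{enumerate}
\item[\rm a)] $|Z^i_k-z(t_k)|\le 6d\Lambda h$ and $\E Z^i_k=W_k$ for $k\in\ii0N$;
\item[\rm b)] $\Delta Z^i_k=\int\pi^i_k\dot z$ for $k\in\ii1N$;
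\item[\rm c)] $\E\big[\pi^i_k(s)\,(\bar Z^i_k-z(s))\big]=\Delta c_k(s)$ for
$k\in\ii1N$ and every $s$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: a telescoping identity.} Define
\[
\kappa_k(s):=\theta_k(s)(z(s)-\bar W_k)+\Delta c_k(s)\in\R^d,\qquad
B_k:=\int\dot z\,\kappa_k^\top\in\R^{d\times d}.
\]
By \eqref{eq:hat} we have $\int\kappa_k=0$. Since $\bar W_k$ is the mean of $z$ over
$I_{k-1}\cup I_k$, we have $|z-\bar W_k|\le\Lambda h$ on this set. Also
$\chi_{k-1}+\chi_k=\frac6h\theta_k(1-\theta_k)$, and $|\mu_j|\le\Lambda$ for all $j$.
Hence
\begin{equation}\label{eq:kappa}
|\kappa_k|\le2\Lambda h\,\theta_k,\qquad |B_k|\le2\Lambda^2h^2 .
\end{equation}
Put $R:=4\sqrt d\,\Lambda h$ and
\[
\Sigma_k:=\frac1h\int_{I_k}(z-W_k)(z-W_k)^\top,\qquad
\Gamma_k:=R^2I+\Sigma_k+\frac{h^2}6\mu_k\mu_k^\top .
\]
The eigenvalues of $\Gamma_k$ lie in $[R^2,R^2+\Lambda^2h^2]$. We claim that
\begin{equation}\label{eq:tele}
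B_k+B_k^\top=\Delta\Gamma_k .
\end{equation}
The term $\Delta c_k$ in $\kappa_k$ contributes
$\frac{h^2}6(\mu_k\mu_k^\top-\mu_{k-1}\mu_{k-1}^\top)$ to the left-hand side. With
$P:=(z-\bar W_k)(z-\bar W_k)^\top$, the other term contributes
\[
\int\theta_k\dot P=\frac1h\int_{I_k}P-\frac1h\int_{I_{k-1}}P=\Sigma_k-\Sigma_{k-1}.
\]
The last equality holds because $W_k-\bar W_k=-(W_{k-1}-\bar W_k)$. This proves
\eqref{eq:tele}.

\emph{Step 2: a moving frame.} We construct $d\times d$ matrices $Y_k$ and $Q_k$ with
\begin{equation}\label{eq:frame}
Y_kY_k^\top=\Gamma_k,\qquad \Delta Y_k=B_kQ_k,\qquad
\bar Y_kQ_k^\top=I,\qquad |Q_k|\le 2/R .
\end{equation}
Start from $Y_0:=\Gamma_0^{1/2}$, and suppose that $Y_{k-1}Y_{k-1}^\top=\Gamma_{k-1}$.
The singular values of $Y_{k-1}$ are at least $R$. If $|Q|\le2/R$, then
$|\frac12B_kQ|\le R/2$ by \eqref{eq:kappa}. Thus
\[
Q\longmapsto\big((Y_{k-1}+\tfrac12B_kQ)^{-1}\big)^\top
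\]
is a continuous map of the ball $\{|Q|\le2/R\}$ into itself. By Brouwer's theorem it
has a fixed point $Q_k$. Set $Y_k:=Y_{k-1}+B_kQ_k$. Then $\bar Y_kQ_k^\top=I$, and
by \eqref{eq:tele}
\[
Y_kY_k^\top-Y_{k-1}Y_{k-1}^\top
=(\Delta Y_k)\bar Y_k^\top+\bar Y_k(\Delta Y_k)^\top=B_k+B_k^\top=\Delta\Gamma_k .
\]
So $Y_kY_k^\top=\Gamma_k$, and the induction continues.

\emph{Step 3: the cloud.} Let $a^1,\ldots,a^{2d}$ be the coordinate vectors of $\R^d$
multiplied by $\pm\sqrt d$. Then $\E a^i=0$ and $\E[a^i(a^i)^\top]=I$. Define
\[
Z^i_k:=W_k+Y_ka^i,\qquad \pi^i_k:=\theta_k+\kappa_k^\top Q_ka^i .
\]
We have $|\kappa_k^\top Q_ka^i|\le2\Lambda h\,\theta_k\cdot 2\sqrt d/R=\theta_k$. Hence
$\pi_k^i$ is nonnegative and has the stated support. Its integral is $h$ because
$\int\kappa_k=0$. Item a) follows from $|W_k-z(t_k)|\le\Lambda h$ and
$|Y_ka^i|^2\le d(R^2+\Lambda^2h^2)\le(5d\Lambda h)^2$. For b), we compute
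\[
\int\pi^i_k\dot z=\Delta W_k+B_kQ_ka^i=\Delta Z_k^i .
\]
For c), the terms that are linear in $a^i$ have mean zero, so
\[
\E\big[\pi^i_k(\bar Z^i_k-z)\big]
=\theta_k(\bar W_k-z)+\bar Y_kQ_k^\top\kappa_k
=\theta_k(\bar W_k-z)+\kappa_k=\Delta c_k .\qedhere
\]
\end{proof}

\subsection{Weak approximation}

Fix a control $u$ on $[0,t_N]$, with trajectory $x$ and fundamental matrix $\Phi$.
All the trajectories below start at $x(0)$. Let $d$ be the least power of two with
$d\ge n+n^2$. We first approximate $x(t_N)$ by a mean of $2d$ endpoints.

\begin{prop}\label{prop:weak}
Under \eqref{B}, there are relaxed step controls $\nu^1,\ldots,\nu^{2d}$ whose
trajectories $x^i$ and fundamental matrices $\Phi^i$ satisfy
\begin{gather}
|x^i(t)-x(t)|+|\Phi^i(t)-\Phi(t)|\le Ch,\qquad\forall t\in[0,t_N],\label{eq:tube}\\
|\E x^i(t_N)-x(t_N)|\le Ch^2.\label{eq:mean}
\end{gather}
\end{prop}

\begin{proof}
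Extend $u$ by reflection, setting $u(-s):=u(s)$ and $u(t_N+s):=u(t_N-s)$ for
$s\in[0,h/2]$. Extend $x$ and $\Phi$ by solving their differential equations. The arc
$z:=(x,\Phi,0)\in\R^d$, padded with zeros, solves
\[
\dot z=G(z,u),\qquad G(z,u):=\big(F(x,u),\,D_xF(x,u)\Phi,\,0\big).
\]
On sets where the $\Phi$-component is bounded, $G$ is bounded and Lipschitz in $z$,
uniformly in $u$. All the points considered below lie in one such set. In particular
$z$ is Lipschitz with a constant $\Lambda$ that depends only on $n$, $M$ and $T$.

Apply Lemma \ref{lem:cloud} to $z$. Let $\nu^i_k$ be the image under $u$ of the
probability measure $h^{-1}\pi^i_k(s)\,ds$. By items a) and b) of the lemma,
\begin{equation}\label{eq:res}
hG(\bar Z^i_k,\nu^i_k)-\Delta Z^i_k
=\int\big[G(\bar Z^i_k,u(s))-G(z(s),u(s))\big]\pi^i_k(s)\,ds=O(h^2).
\end{equation}
Hence $\Delta Z^i_k=hG(Z^i_{k-1},\nu_k^i)+O(h^2)$. The grid values of
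$z^i:=(x^i,\Phi^i,0)$ satisfy the same relation, and $z^i(0)-Z^i_0=O(h)$. The discrete
Gronwall lemma gives $z^i(t_k)-Z^i_k=O(h)$ for all $k$. Since $z^i$ and $z$ are
Lipschitz, item a) now yields \eqref{eq:tube}.

To prove \eqref{eq:mean} we only look at the first $n$ coordinates. Denote by $X^i_k$,
$w_k$, $c_k^x$ and $r^i_k$ these coordinates of $Z^i_k$, $W_k$, $c_k$ and of the
left-hand side of \eqref{eq:res}. With $A(s):=D_xF(x(s),u(s))$, Taylor's formula gives
\[
r^i_k=\int A(s)\big(\bar X^i_k-x(s)\big)\pi^i_k(s)\,ds+O(h^3).
\]
By item c), the mean residual telescopes:
\begin{equation}\label{eq:meanres}
\E r^i_k=\Delta\gamma_k+O(h^3),\qquad
\text{where }\gamma_k:=\int A(s)c^x_k(s)\,ds=O(h^2).
\end{equation}

Let $e^i_k:=x^i(t_k)-X^i_k$, which is $O(h)$. Since $r^i_k=O(h^2)$, relations
\eqref{eq:mid} and \eqref{eq:flow} give
\begin{align*}
e^i_k&=S_{\nu^i_k}(x^i(t_{k-1}))-S_{\nu^i_k}(X^i_{k-1})+r^i_k+O(h^3)\\
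&=\Phi^i(t_k)\Phi^i(t_{k-1})^{-1}e^i_{k-1}+r^i_k+O(h^3).
\end{align*}
Multiplying by $\Phi^i(t_k)^{-1}$ and summing over $k$, we obtain
\[
\Phi^i(t_N)^{-1}e^i_N=e^i_0+\sum_{k=1}^N\Phi^i(t_k)^{-1}r^i_k+O(h^2).
\]
Here $e^i_N=O(h)$, $\sum_k|r^i_k|=O(h)$, and $(\Phi^i)^{-1}-\Phi^{-1}=O(h)$ by
\eqref{eq:tube}. We may therefore replace $\Phi^i$ by $\Phi$, which does not depend on
$i$. Taking means and using \eqref{eq:meanres},
\[
\Phi(t_N)^{-1}\big(\E x^i(t_N)-w_N\big)
=x(0)-w_0+\sum_{k=1}^N\Phi(t_k)^{-1}\Delta\gamma_k+O(h^2).
\]
The sum is $O(h^2)$ by summation by parts, because $\Phi^{-1}$ is Lipschitz and
$\gamma_k=O(h^2)$. Finally, the reflection gives, for $s\in[0,h/2]$,
\[
x(s)+x(-s)-2x(0)=\int_0^s\big[F(x(\sigma),u(\sigma))-F(x(-\sigma),u(\sigma))\big]d\sigma
=O(h^2).
\]
The same argument applies at $t_N$. Hence
\begin{equation}\label{eq:ends}
w_0=x(0)+O(h^2),\qquad w_N=x(t_N)+O(h^2),
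\end{equation}
and \eqref{eq:mean} follows.
\end{proof}

\subsection{Strong approximation}

The endpoints $x^i(t_N)$ may be at distance of order $h$ from $x(t_N)$, and reachable
sets need not be convex. We now show that their mean is nevertheless almost reachable.

\begin{prop}\label{prop:strong}
Under \eqref{B}, there is a relaxed step control whose trajectory $\hat x$ satisfies
$|\hat x(t_N)-x(t_N)|\le Ch^2$.
\end{prop}

\begin{proof}
Take $\nu^i$ and $x^i$ from Proposition \ref{prop:weak}, and consider the Lipschitz
arcs
\[
y^i(t):=\Phi(t)^{-1}(x^i(t)-x(t)),\qquad y^i(0)=0.
\]
Let $\phi:=(\dot y^1,\ldots,\dot y^{2d})$, which takes values in $\R^{2dn}$. If
$P\subset[0,t_N]$ is a finite union of intervals, the Hobby--Rice theorem applied to
$\phi\mathbf 1_P$ divides $P$ into two parts on which $\phi$ has equal integrals, using
at most $2dn$ new cuts. Recall that $2d$ is a power of two. After $2d-1$ such divisions
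we obtain a partition $P_1,\ldots,P_{2d}$ of $[0,t_N]$, with at most $4d^2n$ cuts in
all, such that
\begin{equation}\label{eq:split}
\int_{P_i}\dot y^i=\frac1{2d}\,y^i(t_N),\qquad\forall i\in\ii1{2d}.
\end{equation}

Let $\tilde\nu$ be the relaxed control that equals $\nu^i$ on $P_i$. Let $\tilde x$ be
its trajectory, and put $\tilde y:=\Phi^{-1}(\tilde x-x)$. Consider an interval $[a,b]$
between consecutive cuts (counting $0$ and $t_N$ as cuts), with $(a,b)\subset P_i$.
Suppose that $\tilde x(a)-x(a)=O(h)$, which is true for $a=0$. On $[a,b]$ the arcs
$\tilde x$ and $x^i$ follow the same control. By \eqref{eq:flow} and \eqref{eq:tube},
\[
\tilde x(b)-x^i(b)=\Phi(b)\Phi(a)^{-1}\big(\tilde x(a)-x^i(a)\big)+O(h^2).
\]
It follows that $\tilde x(b)-x(b)=O(h)$ and that
\[
\tilde y(b)-\tilde y(a)=y^i(b)-y^i(a)+O(h^2).
\]
The number of intervals is bounded in terms of $n$. So these estimates hold on all of
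them by induction, and we can add them up. With \eqref{eq:split} and \eqref{eq:mean},
\[
\tilde y(t_N)=\sum_{i=1}^{2d}\int_{P_i}\dot y^i+O(h^2)=\E y^i(t_N)+O(h^2)=O(h^2).
\]
Thus $\tilde x(t_N)=x(t_N)+O(h^2)$.

The control $\tilde\nu$ is constant on all but at most $4d^2n$ cells. On each of those
cells replace it by its time average $\nu$. Before and after the replacement, the flow
across the cell has the form $X\mapsto X+hF(X,\nu)+O(h^2)$. Each replacement therefore
moves the endpoint by $O(h^2)$. The result is the required relaxed step control.
\end{proof}

\section{Second-order approximation of the value function}\label{sec:main}

We return to the data $(f,\ell)$. Given an initial position $(\tau,\xi)$, we write
$x_u$ for the trajectory of a control $u$. Here is the main result of the paper.

\begin{thm}\label{thm:main}
Assume \eqref{A} and \eqref{H}, and let $D\subset\R^n$ be bounded. There is a constant
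$C$ with the following property. Let $0\le\tau<\tau'\le T$, $N\ge1$,
$h=(\tau'-\tau)/N$ and $\xi\in D$. For every control $u$ on $[\tau,\tau']$ there is a
control $v$, constant on each interval $[\tau+(k-1)h,\tau+kh)$, such that
\[
|x_v(\tau')-x_u(\tau')|\le Ch^2,\qquad
\int_\tau^{\tau'}\ell(t,x_v,v)\,dt\le\int_\tau^{\tau'}\ell(t,x_u,u)\,dt+Ch^2 .
\]
If the bounds in \eqref{A} are uniform in $x\in\R^n$, one can take $D=\R^n$.
\end{thm}

\begin{proof}
By the growth condition, all ordinary and relaxed trajectories that start in $D$ stay
in a fixed ball $D'$. Multiply $(f,\ell)$ by a smooth compactly supported function of
$(t,x)$, with values in $[0,1]$, that equals $1$ on $[0,T]\times D'$. This changes
neither these trajectories nor their costs. If the bounds in \eqref{A} are uniform in
$x$, a cutoff in $t$ alone is enough. We then add time and accumulated cost as state
variables. The vector field $F:=(1,f,\ell)$ on $\R^{n+2}$ satisfies \eqref{B}. After a
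translation of time we may suppose that $\tau=0$.

Proposition \ref{prop:strong} provides a relaxed step control $\{\nu_k\}$, with
trajectory $\hat x$, whose endpoint and running cost are within $O(h^2)$ of those of
$u$. It remains to pass to an ordinary step control. The point
$(f,\ell)(s_k,\hat x(s_k),\nu_k)$ is the mean of a bounded random vector with values in
the convex set in \eqref{H}. Hence there is $v_k\in U$ with
\[
f(s_k,\hat x(s_k),v_k)=f(s_k,\hat x(s_k),\nu_k),\qquad
\ell(s_k,\hat x(s_k),v_k)\le\ell(s_k,\hat x(s_k),\nu_k).
\]
Let $v$ equal $v_k$ on the $k$-th cell, and on this cell put
\[
(\alpha,\beta)(t):=(f,\ell)(t,\hat x(t),v_k)-(f,\ell)(t,\hat x(t),\nu_k).
\]
On each cell $\hat x$ has a bounded Lipschitz derivative, and so does
$(\alpha,\beta)$, with uniform constants. Moreover $\alpha(s_k)=0$ and
$\beta(s_k)\le0$. By the midpoint quadrature rule,
\[
\alpha=O(h),\qquad\int_{t_{k-1}}^{t_k}\alpha=O(h^3),\qquad
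\int_{t_{k-1}}^{t_k}\beta\le Ch^3 .
\]
Therefore $\hat x(t)=\xi+\int_0^tf(s,\hat x,v)\,ds+O(h^2)$ for every $t$, and
Gronwall's lemma gives $\sup_t|x_v(t)-\hat x(t)|=O(h^2)$. This proves the first
estimate. The second follows from the bound on $\beta$ and the Lipschitz continuity of
$\ell$ in $x$.
\end{proof}

\begin{rem}
Take $\ell=0$, so that \eqref{H} means that the sets $f(t,x,U)$ are convex. Let
$\mathcal R$ and $\mathcal R_h$ be the sets of points reachable at time $\tau'$ with
measurable controls and with step controls. The theorem states that
\[
\mathcal R_h\subset\mathcal R\subset\mathcal R_h+Ch^2\B .
\]
It also applies to problems with a terminal constraint, provided that the step control
is allowed to miss the target by $Ch^2$.
\end{rem}

From now on $h=T/N$. Let $V_h(t_j,\xi)$ be the value of the Bolza problem restricted
to step controls. To define the discrete-time problem, introduce the Lagrangians
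\begin{gather*}
L(t,x,w):=\inf\{\ell(t,x,u)\mid u\in U,\ f(t,x,u)=w\},\\
L_k(x,w):=h\,L\big(s_k,\,x+\tfrac12w,\,w/h\big),
\end{gather*}
with $\inf\emptyset=+\infty$. The discrete-time value function is
\begin{equation}\tag{P$_h$}\label{Ph}
\vartheta_j(\xi):=\inf\Big\{\sum_{k=j+1}^NL_k(x_{k-1},\Delta x_k)+g(x_N)\ \Big|\
\{x_k\}_{k=j}^N\subset\R^n,\ x_j=\xi\Big\}.
\end{equation}
This problem has the form studied in \cite{DHS}, but it need not be convex.

\begin{thm}\label{thm:value}
Assume \eqref{A} and \eqref{H}. Let $g:\R^n\to\R$ be locally Lipschitz and let $D$ be
bounded. There is a constant $C$ such that, whenever $h=T/N\le1/c_0$,
$j\in\ii0{N-1}$ and $\xi\in D$,
\[
0\le V_h(t_j,\xi)-V(t_j,\xi)\le Ch^2
\qquad\text{and}\qquad
|\vartheta_j(\xi)-V(t_j,\xi)|\le Ch^2 .
\]
\end{thm}

\begin{proof}
The first estimate follows from Theorem \ref{thm:main}, since $g$ is Lipschitz on a
ball that contains all the endpoints.

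By the definition of $L$, the value $\vartheta_j(\xi)$ is the infimum of
$\sum_kh\,\ell(s_k,\bar x_k,v_k)+g(x_N)$ over the sequences with $x_j=\xi$, $v_k\in U$
and
\begin{equation}\label{eq:scheme}
\Delta x_k=h\,f(s_k,\bar x_k,v_k).
\end{equation}
As $hc_0\le1$, these sequences satisfy $|\Delta x_k|\le2hc_0(1+|x_{k-1}|)$, with or
without a cutoff. So they stay in a fixed ball, and we may cut off the data outside it
as in the previous proof. Now $f$ is bounded, and by Brouwer's theorem
\eqref{eq:scheme} has a solution for every choice of $\{v_k\}$. Apply \eqref{eq:mid}
to $F=(1,f,\ell)$ with $r=0$. It shows that each step of any such solution has a local
error $O(h^3)$, in the state and in the cost. Its total cost is therefore within
$O(h^2)$ of that of the step control $\{v_k\}$. Hence
$|\vartheta_j(\xi)-V_h(t_j,\xi)|\le Ch^2$.
\end{proof}

We turn to subgradients. We say that two set-valued maps on $\R^n$ are
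\emph{$\delta$-close over $D$} if every point $(\xi,\eta)$ of either graph with
$\xi\in D$ lies within distance $\delta$ of the other graph. We write $\partial$ for
the convex subdifferential and $\partial^+$ for the superdifferential of a semiconcave
function, both taken in the state variable.

\begin{prop}\label{prop:subgrad}
In the setting of Theorem \ref{thm:value}, the following statements hold for all small
$h$ and all $j$, with a constant $C$ independent of $h$ and $j$.
\begin{enumerate}
\item[\rm a)] If $g$ and all the functions $L(t,\cdot,\cdot)$ are convex, then
$\partial\vartheta_j$ and $\partial V(t_j,\cdot)$ are $Ch$-close over $D$.
\item[\rm b)] If $g$ has a locally Lipschitz gradient, then $\partial^+V_h(t_j,\cdot)$
and $\partial^+V(t_j,\cdot)$ are $Ch$-close over $D$.
\end{enumerate}
\end{prop}

\begin{proof}
We use the argument of Br{\o}ndsted and Rockafellar \cite{BR}. Let $\phi$ and $\psi$ be
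finite convex functions on an open ball containing $D+2\B$, with
$|\phi-\psi|\le\varepsilon<1/4$. Take $\xi\in D$ and $\eta\in\partial\phi(\xi)$. Let
$\xi'$ minimize $\psi(x)-\eta\cdot(x-\xi)+\frac12|x-\xi|^2$ over $\xi+\B$. Since
$\psi(x)-\eta\cdot(x-\xi)\ge\psi(\xi)-2\varepsilon$, we have
$|\xi'-\xi|\le2\sqrt\varepsilon<1$. Consequently
$\eta-(\xi'-\xi)\in\partial\psi(\xi')$. By symmetry, $\partial\phi$ and $\partial\psi$
are $4\sqrt\varepsilon$-close over $D$.

In case a) the function $\vartheta_j$ is convex. So is $V(t_j,\cdot)$, because by
Theorem \ref{thm:value} it is the limit of such functions as the grid is refined. We
conclude by taking $\varepsilon=Ch^2$.

In case b) the cost of a fixed control has a locally Lipschitz gradient in $\xi$,
uniformly in the control and in the initial time. Hence there is a constant $c$ such
that $c|\cdot|^2-V(t_j,\cdot)$ and $c|\cdot|^2-V_h(t_j,\cdot)$ are suprema of convex
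functions on the ball above. We apply the same argument to these two functions.
\end{proof}

\begin{rem}
In case a), suppose that \eqref{Ph} satisfies the lower semicontinuity and
qualification conditions of \cite[Theorem 3.2]{DHS}. That theorem states that
$\eta\in\partial\vartheta_j(\xi)$ if and only if some discrete-time Hamiltonian
trajectory starts at $(x_j,p_j)=(\xi,-\eta)$ and satisfies $-p_N\in\partial g(x_N)$.
The discrete-time characteristic method then generates the graph of the
continuous-time subdifferential with an error $O(h)$.
\end{rem}

\section{Examples}

We now describe some problems covered by these results, and then examine their limits.

\subsection{Control-affine problems and mixed constraints}

Let
\[
f(t,x,u)=f_0(t,x)+\sum_{i=1}^mu_if_i(t,x),\qquad \ell(t,x,u)=\ell_0(t,x)+\ell_1(u).
\]
Suppose that $U$ is compact and convex, that $\ell_1:\R^m\to\R$ is convex, that
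$\ell_0$ and the $f_i$ are locally $C^{1,1}$, and that the $f_i$ have linear growth.
Then \eqref{A} and \eqref{H} hold. This class contains bilinear and nonholonomic
systems with any number of inputs. It allows $\ell_1=0$ and $\ell_1(u)=|u|$, and
nothing is required of the Lie brackets $[f_i,f_j]$.

Some mixed constraints are covered as well. Keep the same dynamics and impose
$a_i(t,x)\le u_i\le b_i(t,x)$, where $a_i\le b_i$ are bounded and locally $C^{1,1}$.
Let the running cost be locally $C^{1,1}$ in $(t,x,u)$ and convex in $u$. The
substitution $u_i=a_i+w_i(b_i-a_i)$, with $w\in[0,1]^m$, gives data that satisfy
\eqref{A} and \eqref{H}. It does not change $L$, so the estimate for $\vartheta_j$ in
Theorem \ref{thm:value} holds in the original variables.

\subsection{Discounted problems with infinite horizon}

Let $f$ and $\ell$ be independent of $t$. Denote by $V^\infty(\xi)$ the infimum of
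$\int_0^\infty e^{-\lambda t}\ell(x_u,u)\,dt$ over all controls, and by
$V^\infty_h(\xi)$ the infimum over step controls.

\begin{prop}
Assume \eqref{H}, and \eqref{A} with bounds uniform in $x$. If $\lambda$ is larger
than the Lipschitz constant of $f$ in $x$, then $0\le V^\infty_h-V^\infty\le Ch^2$ on
$\R^n$ for all $h\in(0,1]$.
\end{prop}

\begin{proof}
Both functions are bounded, and $V^\infty$ is Lipschitz by Gronwall's lemma. Let
$\delta:=\sup(V^\infty_h-V^\infty)\ge0$, and choose $N$ with $t_N\in[1,2]$. Given a
control $u$, apply Theorem \ref{thm:main} on $[0,t_N]$ with $T=2$ and the running cost
$e^{-\lambda t}\ell$. For the resulting step control $v$,
\begin{align*}
V^\infty_h(\xi)&\le\int_0^{t_N}e^{-\lambda t}\ell(x_v,v)\,dt
+e^{-\lambda t_N}\big(V^\infty(x_v(t_N))+\delta\big)\\
&\le\int_0^\infty e^{-\lambda t}\ell(x_u,u)\,dt+Ch^2+e^{-\lambda}\delta .
\end{align*}
Hence $\delta\le Ch^2+e^{-\lambda}\delta$.
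\end{proof}

\subsection{Linear-Quadratic problem with state constraints}

Let $f(t,x,u)=Ax+Bu+\varphi(t)$ and $\ell(t,x,u)=\ell_0(t,x)+\ell_1(u)$. Suppose that
$\varphi$ and $\ell_0$ are locally $C^{1,1}$, that $\ell_1:\R^m\to\R$ is convex, that
$U$ is compact and convex, and that $g$ is locally Lipschitz. Convex quadratic costs are
a particular case. Given a closed convex set $\mathcal X$, we require
$x(t)\in\mathcal X$ for \emph{all} $t\in[0,T]$. Let $V^{\mathcal X}(\xi)$ and
$V^{\mathcal X}_h(\xi)$ be the resulting values at time $0$, over all controls and over
step controls. Since $D_xf$ does not depend on $u$, the hat functions alone suffice.

\begin{prop}\label{prop:lq}
In this setting, suppose that some trajectory starting at $\xi_0$ stays in the interior
of $\mathcal X$ on $[0,T]$. Then $0\le V^{\mathcal X}_h-V^{\mathcal X}\le Ch^2$ on a
neighborhood of $\xi_0$, for all small $h=T/N$.
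\end{prop}

\begin{proof}
There are $\delta>0$ and a control $u^\circ$ such that
$x_{u^\circ}(t)+\delta\B\subset\mathcal X$ for all $t$ and all initial points near
$\xi_0$. Take a feasible control and form its convex combination with $u^\circ$, giving
weight $\lambda\in[0,1]$ to $u^\circ$. This raises the cost by at most $C\lambda$. Call
the new control $u$. Its trajectory $x$ lies in the convex set
$\mathcal X_\lambda:=\{y\mid y+\lambda\delta\B\subset\mathcal X\}$. The constants below
do not depend on $\lambda$.

Extend $u$ by reflection as in the proof of Proposition \ref{prop:weak}, and let
$v_k:=\frac1h\int\theta_ku\in U$. Define $W_k$ and $\mu_k$ from the arc $z=x$. By
\eqref{eq:hat},
\[
\Delta W_k=h\big(A\bar W_k+Bv_k+\varphi(s_k)\big)-\frac{h^2}{12}A\,\Delta\mu_k+O(h^3).
\]
By the trapezoidal rule, the grid values of $x_v$ satisfy the same relation without the
term in $\Delta\mu_k$. The partial sums of that term are $O(h^2)$. Summing over $k$ and
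using \eqref{eq:ends} and the discrete Gronwall lemma, we get
$x_v(t_k)=W_k+O(h^2)$ for all $k$.

For $0<k<N$ we have $W_k\in\mathcal X_\lambda$ by convexity. The points $W_0$ and $W_N$
are within $O(h^2)$ of $x(0)$ and $x(T)$. On each cell, $x_v$ is within $O(h^2)$ of its
chord. Thus $x_v$ stays within some distance $C_1h^2$ of $\mathcal X_\lambda$. It is
feasible if we choose $\lambda:=C_1h^2/\delta$.

It remains to compare the costs. After reflection at the two ends, the functions
$\theta_k$ add up to $1$ on $[0,T]$. So Jensen's inequality gives
$\int_0^T\ell_1(v)\le\int_0^T\ell_1(u)$. Taylor's formula at $(t_k,W_k)$ gives
$h\,\ell_0(t_k,W_k)=\int_{I_k}\ell_0(s,x(s))\,ds+O(h^3)$. Applying the trapezoidal rule
to $\ell_0(t,x_v(t))$, we deduce
$\int_0^T\ell_0(t,x_v)=\int_0^T\ell_0(t,x)+O(h^2)$, the two end terms contributing an
error $O(h^2)$. Finally $x_v(T)=x(T)+O(h^2)$, which controls the terminal cost.
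\end{proof}

\subsection{Sharpness}

In the following examples $T=1$, $\ell=0$, and the initial time is $0$.

\begin{enumerate}
\item[a)] \emph{The order cannot be improved.} Let $\dot x=(t-\frac12)u$ with
$U=[-1,1]$ and $g(x)=x$, and let $N$ be odd. On the middle cell a constant control
produces no net motion, whereas the optimal control gains $h^2/4$. On the other cells
the optimal control is constant. Hence $\vartheta_0=V_h=V+h^2/4$.

\item[b)] \emph{Convexity is needed.} Let $\dot x=u$ with $U=\{-1,1\}$, $g(x)=|x|$ and
$\xi=0$. For odd $N$ we have $V=0$ and $V_h=h$.

\item[c)] \emph{A Lipschitz bound on the data is not enough.} The systems
$\dot x=h\sin(2\pi t/h)\,u$, with $U=[-1,1]$, are Lipschitz uniformly in $h$. For
$g(x)=x$ we have $V_h-V=2h/\pi$.

\item[d)] \emph{State constraints can lower the order for nonlinear systems.} Consider
\[
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1u_2-x_2u_1,\qquad\dot x_4=u_3,
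\]
with $u_1^2+u_2^2\le1$, $u_3\in[0,1]$ and $g(x)=2x_4-x_3$. Impose the convex constraint
$|(x_1,x_2)|\le x_4$. The admissible velocity $(0,0,0,1)$ points strictly inward
everywhere on its boundary. Start from $\xi=(h/2,0,0,h/2)$. Moving at unit speed around
the circle of radius $h/2$, with $u_3=0$, costs $h/2$.

Now take a step control that satisfies the constraint, even if only at the grid points.
Put $\rho:=x_4(1)\ge h/2$ and $q_k:=(x_1,x_2)(t_k)$. On the $k$-th cell, $x_3$ increases
by $\det(q_{k-1},q_k)\le\min\{\rho^2,\rho h\}$. So the cost is at least
$2\rho-\min\{\rho^2/h,\rho\}$. This expression is nondecreasing in $\rho$, and thus it
is at least $3h/4$. The largest error over a bounded set of initial points is therefore
at least $h/4$, and Theorem \ref{thm:value} does not extend to this problem.
\end{enumerate}

\section{Conclusion}

We have proved that, for $C^{1,1}$ control problems with convex extended velocity sets
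and no state constraints, holding the control constant on a uniform grid costs only
$O(h^2)$, both in the endpoint and in the running cost. The discrete-time Bolza problem
given by the midpoint rule is thus a second-order model of the continuous one,
whatever the structure of the optimal controls. In the fully convex case this gives an
error bound for the discrete-time characteristic method.

Two questions remain open. Our construction uses the uniformity of the grid through the
identities \eqref{eq:hat}, and we have not treated arbitrary grids. Also, Proposition
\ref{prop:lq} and example d) leave undecided which nonlinear systems keep order two
under state constraints.

\begin{thebibliography}{99}

\bibitem{Alon} N.~Alon.
Splitting necklaces.
{\em Advances in Mathematics}, 63:247--253, 1987.

\bibitem{ADH} S.~\'Alvarez, J.~Deride, and C.~Hermosilla.
On the value function of convex Bolza problems governed by stochastic difference
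equations. arXiv:2601.05207, 2026.

\bibitem{BCL} R.~Baier, I.~A. Chahma, and F.~Lempio.
Stability and convergence of Euler's method for state-constrained differential
inclusions. {\em SIAM Journal on Optimization}, 18:1004--1026, 2007.

\bibitem{BF} J.~F. Bonnans and A.~Festa.
Error estimates for the Euler discretization of an optimal control problem with
first-order state constraints.
{\em SIAM Journal on Numerical Analysis}, 55:445--471, 2017.

\bibitem{BR} A.~Br{\o}ndsted and R.~T. Rockafellar.
On the subdifferentiability of convex functions.
{\em Proceedings of the American Mathematical Society}, 16:605--611, 1965.

\bibitem{DHS} J.~Deride, C.~Hermosilla, and M.~Solla.
Subgradient evolution of value functions in discrete-time optimal control.
arXiv preprint, February 2024.

\bibitem{DF} A.~L. Dontchev and E.~M. Farkhi.
Error estimates for discretized differential inclusions.
{\em Computing}, 41:349--358, 1989.

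\bibitem{DH} A.~L. Dontchev and W.~W. Hager.
The Euler approximation in state constrained optimal control.
{\em Mathematics of Computation}, 70:173--203, 2001.

\bibitem{DHV} A.~L. Dontchev, W.~W. Hager, and V.~M. Veliov.
Second-order Runge--Kutta approximations in control constrained optimal control.
{\em SIAM Journal on Numerical Analysis}, 38:202--226, 2000.

\bibitem{FF} M.~Falcone and R.~Ferretti.
Discrete time high-order schemes for viscosity solutions of Hamilton--Jacobi--Bellman
equations. {\em Numerische Mathematik}, 67:315--344, 1994.

\bibitem{GK} L.~Gr\"une and P.~E. Kloeden.
Higher order numerical schemes for affinely controlled nonlinear systems.
{\em Numerische Mathematik}, 89:669--690, 2001.

\bibitem{HLMRW} W.~W. Hager, J.~Liu, S.~Mohapatra, A.~V. Rao, and X.-S. Wang.
Convergence rate for a Gauss collocation method applied to constrained optimal control.
arXiv:1607.02798, 2016.

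\bibitem{HW} C.~Hermosilla and P.~R. Wolenski.
A characteristic method for fully convex Bolza problems over arcs of bounded variation.
{\em SIAM Journal on Control and Optimization}, 57:2873--2901, 2019.

\bibitem{HR} C.~R. Hobby and J.~R. Rice.
A moment problem in $L_1$ approximation.
{\em Proceedings of the American Mathematical Society}, 16:665--670, 1965.

\bibitem{Kang} W.~Kang.
On the rate of convergence for the pseudospectral optimal control of feedback
linearizable systems. arXiv:0904.0833, 2009.

\bibitem{KV} M.~I. Krastanov and V.~M. Veliov.
High-order approximations to nonholonomic affine control systems.
In {\em Large-Scale Scientific Computing}, Lecture Notes in Computer Science 5910.
Springer, 2010.

\bibitem{LV} T.~Lyons and N.~Victoir.
Cubature on Wiener space.
{\em Proceedings of the Royal Society A}, 460:169--198, 2004.

\bibitem{RW} R.~T. Rockafellar and P.~R. Wolenski.
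Convexity in Hamilton--Jacobi theory I: Dynamics and duality.
{\em SIAM Journal on Control and Optimization}, 39:1323--1350, 2000.

\bibitem{SL} H.~J. Sussmann and W.~Liu.
Limits of highly oscillatory controls and the approximation of general paths by
admissible trajectories.
In {\em Proceedings of the 30th IEEE Conference on Decision and Control}, 1991.

\bibitem{Vel89} V.~M. Veliov.
Second order discrete approximations to strongly convex differential inclusions.
{\em Systems \& Control Letters}, 13:263--269, 1989.

\bibitem{Vel92} V.~M. Veliov.
Second-order discrete approximation to linear differential inclusions.
{\em SIAM Journal on Numerical Analysis}, 29:439--451, 1992.

\bibitem{Vel97} V.~M. Veliov.
On the time-discretization of control systems.
{\em SIAM Journal on Control and Optimization}, 35:1470--1486, 1997.

\bibitem{Vel10} V.~M. Veliov.
On the relationship between continuous- and discrete-time control systems.
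{\em Central European Journal of Operations Research}, 18:511--523, 2010.

\end{thebibliography}
\end{document}
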